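# Online Parameter Estimation for the McKean–Vlasov SDE without Concavity or Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online drift estimation from $N$ trajectories of a McKean–Vlasov SDE with unit diffusion, or of the associated interacting particle system. We construct a derivative-free estimator whose memory does not grow with $N$ or with the time $t$. Our upper bounds hold for large $N$ and $t$, with no relation between them, provided that one tuning constant is small enough. For contractive dynamics and Lipschitz parametrisations, the mean square error is $O(1/(Nt))$ in both observation models. Here strong concavity of the limiting log-likelihood is replaced by quadratic identifiability. For the particle system, dissipativity and an identifiability condition along the mean-field flow suffice, and the interaction kernel may have jumps. A coordinate with roughness exponent $H\in[\frac12,1]$ is then estimated with mean square error $O(\min\{(Nt)^{-1},t^{-1/H}\})$. Under mild further conditions, no estimator has a better rate. In a confined bounded-confidence model of opinion dynamics, the interaction range is estimated with mean square error $O(\min\{(Nt)^{-1},t^{-2}\})$ at every non-zero interaction strength.

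## 1. Introduction

### 1.1 Background

Consider the McKean–Vlasov SDE [McK66] on $\mathbb R^d$,

$$
dx_t=B(\theta,x_t,\mu_t)\,dt+dw_t,\qquad \mu_t=\mathrm{Law}(x_t),\tag{1}
$$

where $B(\theta,x,\mu)=\int K(\theta,x,y)\mu(dy)$ and $K(\theta,x,y)=b(\theta,x)+\phi(\theta,x,y)$. It is the mean-field limit of the interacting particle system (IPS)

$$
dx^i_t=B(\theta,x^i_t,\mu^N_t)\,dt+dw^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{x^j_t}.\tag{2}
$$

Offline likelihood inference as $N\to\infty$ was developed in [Kas90, DMH23], and jointly in $N$ and $t$ for linear interactions in [Che21]. Online inference was introduced by Sharrock, Kantas, Parpas and Pavliotis [SKPP, SKPP23], using stochastic gradient ascent in continuous time (see [SS20]) with learning rate $\gamma_t$. When the limiting log-likelihood is strongly concave, [SKPP, Theorem 4] gives

$$
\mathbb E|\theta_t-\theta_0|^2\le \Big(K_1+\frac{K_2}N\Big)\gamma_t+K_3\,\alpha(N).\tag{3}
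$$

Here $\alpha(N)$ depends on the dimension and decays no faster than $N^{-1/4}$. For the IPS there is an additional term of order $N^{-1/2}$.

Later work gives rates and central limit theorems for related gradient schemes, including schemes that observe only a few particles [SKP26a, SKP26b, SKP26c]. A quantitative central limit theorem for ordinary diffusions appears in [BDS26].

### 1.2 Motivation

All of these online methods need a drift that is differentiable in $\theta$. Without a concavity condition, their global guarantees concern stationary points rather than the true parameter.

Both restrictions matter in applications. In the opinion dynamics model of [SKPP], the unknown interaction range is the location of a jump in the kernel, and the kernel is smoothed before the algorithm is applied. For a single ergodic diffusion, however, a jump location can be estimated offline with error $1/t$ rather than $t^{-1/2}$ [Kut12]. This raises two questions: how much of this gain survives mean-field averaging, and whether it can be obtained online.

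### 1.3 Contributions

We replace gradient ascent by a multiscale likelihood search. The upper bounds below hold for $N\ge N_0$, $t\ge t_0$ and a sufficiently fine search grid.

- **Theorem 1** treats the IPS under dissipativity, a modulus condition in $\theta$, and identifiability. It assumes no concavity, differentiability, uniqueness of the mean-field equilibrium, or uniform-in-time propagation of chaos.
- **Theorem 2** replaces the right-hand side of (3) by $C/(Nt)$ in both observation models. It assumes contractive dynamics, a Lipschitz parametrisation and quadratic identifiability.
- **Theorem 3** gives matching lower bounds for all estimators, online or not. For discontinuous kernels it requires an initial density with a Gaussian upper bound.
- **Theorem 4** treats confined opinion dynamics with the unsmoothed kernel. The error in the range changes from $(Nt)^{-1/2}$ to $1/t$ at $t\asymp N$.

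To our knowledge, neither global optimal rates for an online estimator of (1)–(2) without concavity nor this change of rate were previously known. We make no new claim about the gradient scheme itself.

Several tools are borrowed. Estimation by tests over nets goes back to [LeC73, Bir83], and multistage zooming on a change point appears in [LBM09]. The change of measure in Lemma 2 adapts [Lac18, DMH22]. Block small-ball bounds replace mixing in [SMT+18], and the variance decomposition in Lemma 3 resembles the coercivity argument of [LZTM19]. The use of three particles to remove a plug-in bias is from [SKP26a].

## 2. The Model

The parameter set $\Theta\subseteq\mathbb R^p$ is a product of non-degenerate closed intervals, and may be all of $\mathbb R^p$. The data are generated at $\theta_0\in\Theta$, from i.i.d. initial states whose law $\mu_0$ has moments of all orders. Write

$$
\delta=\theta-\theta_0,\qquad h_\theta=K(\theta,\cdot,\cdot)-K(\theta_0,\cdot,\cdot),\qquad h_\theta(x,\nu)=\int h_\theta(x,y)\,\nu(dy).
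$$

We also write $b_0=b(\theta_0,\cdot)$ and $\phi_0=\phi(\theta_0,\cdot,\cdot)$.

Constants $c,C,C_q>0$ may change from line to line. They do not depend on $N$, time, $\theta$ or the starting configuration, and only $C_q$ depends on $q$. Bounds involving $q$ hold for every $q\ge2$, and $\|\cdot\|_q$ denotes the $L^q$ norm.

### 2.1 The Likelihood Function

Let $I$ be a time interval.

**Case I.** We observe $N$ independent solutions of (1). We arrange them into $\lfloor N/3\rfloor$ disjoint triples $(i,j,k)$ and use the contrast

$$
\mathcal L_I(\theta)=\sum_{(i,j,k)}\int_I\Big\langle K(\theta,x^i_s,x^j_s),\;dx^i_s-\tfrac12K(\theta,x^i_s,x^k_s)\,ds\Big\rangle .
$$

**Case II.** We observe the IPS (2) and use its log-likelihood

$$
\mathcal L_I(\theta)=\sum_{i=1}^N\int_I\Big\langle B(\theta,x^i_s,\mu^N_s),\;dx^i_s-\tfrac12B(\theta,x^i_s,\mu^N_s)\,ds\Big\rangle .
$$

For a fixed $\theta$, either quantity is a single running integral.

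### 2.2 Assumptions

**Assumption 1 (dynamics).** The map $b_0$ is locally Lipschitz, has polynomial growth, and satisfies $\langle x-x',b_0(x)-b_0(x')\rangle\le C|x-x'|^2$. The map $\phi_0$ is either Lipschitz, or bounded and measurable. For some $\beta_1>\beta_2\ge0$,

$$
\langle x,K(\theta_0,x,y)\rangle\le C-\beta_1|x|^2+\beta_2|y|^2 .
$$

Equations (1) and (2) are then well posed in law at $\theta_0$. For Lipschitz $\phi_0$ this is classical. For bounded $\phi_0$ it follows from Girsanov's theorem and the total variation fixed point argument of [Lac18], relative to the diffusion with drift $b_0$. We call the marginal laws $(\nu_s)$ of a solution of (1) at $\theta_0$ a *mean-field flow*.

Fix an integer $m\ge1$ and known exponents $H_1,\dots,H_p\in[\frac12,1]$. Set

$$
\omega=\omega(\delta)=\max_k\big(|\delta_k|\vee|\delta_k|^{H_k}\big),\qquad v(x)=(1+|x|^2)^{2m}.
$$

**Assumption 2 (dependence on the parameter).** We have $|h_\theta(x,y)|\le(1+|x|+|y|)^mg_\theta(x,y)$, where one of the following holds.

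- **(2a)** $g_\theta\equiv C|\delta|$, and every $H_k$ equals $1$.
- **(2b)** $b_0$ is globally Lipschitz, $g_\theta\le C(1+|\delta|)$ and $g_\theta(x,x)\le C|\delta|$. Moreover, for all $x,z$ and $r\in(0,1]$,
$$
\int_{|y-z|\le1}g_\theta(x,y)\,dy\le C|\delta|,\qquad \int_{|y-z|\le r}g_\theta(x,y)^2\,dy\le C\omega^2r^{d-1}.
$$

The location of a jump across a sphere corresponds to $H_k=\frac12$.

**Assumption 3 (identifiability).**

- **(3a)** For every $M$ there are an integer $L\ge1$ and constants $R,c>0$ such that every mean-field flow with $\nu_0(v)\le M$ satisfies
$$
\int_{|x|\le R}|h_\theta(x,\nu_s)|^2dx\ge c|\delta|^2,\qquad s\in[L,L+1],\ \theta\in\Theta .
$$
- **(3b)** For some $R,c>0$ and all $\theta\in\Theta$, we have $|\delta|^2+\iint_{|x|,|y|\le R}|h_\theta(x,y)|^2dx\,dy\ge c\,\omega^2$.

Condition (3b) is automatic when every $H_k$ equals $1$.

The next assumption describes a contractive setting of the kind used in [SKPP23], with concavity removed. It implies Assumptions 1–3, as shown in Section 3.5.

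**Assumption 4 (contractive setting).** Every $H_k$ equals $1$, and the following hold.

- **(4a)** For some $\lambda_1>2\lambda_2\ge0$,
$$
\langle x-x',b_0(x)-b_0(x')\rangle\le-\lambda_1|x-x'|^2,\qquad |\phi_0(x,y)-\phi_0(x',y')|\le\lambda_2(|x-x'|+|y-y'|).
$$
- **(4b)** The function $f=K(\theta_0,\cdot,\cdot)$ and the functions $f=h_\theta/|\delta|$, $\theta\ne\theta_0$, satisfy $|f(0)|\le C$ and $|f(z)-f(z')|\le C|z-z'|(1+|z|+|z'|)^{m-1}$.
- **(4c)** With $\pi$ the invariant law of (1), which is unique by (4a), the limiting log-likelihood satisfies
$$
\underline{\tilde{\mathcal L}}(\theta):=-\frac12\int|h_\theta(x,\pi)|^2\pi(dx)\le-c|\delta|^2 .
$$

Strong concavity implies (4c), since $\underline{\tilde{\mathcal L}}$ attains its maximum $0$ at $\theta_0$. Condition (4c) also allows any number of spurious local maxima.

## 3. Online Parameter Estimation

### 3.1 Multiscale Likelihood Search in Continuous Time

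Equip $\Theta$ with the metric

$$
\rho_N(\theta,\theta')=\max_k\Big(\sqrt N\,|\theta_k-\theta'_k|\vee|\theta_k-\theta'_k|^{H_k}\Big).
$$

A ball of radius $\varepsilon$ is a box with half-sides $\sigma_k(\varepsilon)=\min\{\varepsilon/\sqrt N,\varepsilon^{1/H_k}\}$. For $\lambda\ge1$ we have $\sigma_k(\lambda\varepsilon)\le\lambda^2\sigma_k(\varepsilon)$.

Fix $\eta\in(0,\frac12)$ and $\theta_{\rm init}\in\Theta$. For each $T\in\{1,2,4,\dots\}$ we perform one search during $[T,2T]$. Put

$$
J=\big\lceil\tfrac34\log_2(NT)\big\rceil,\qquad \varepsilon_j=2^jT^{-1/2},\qquad I_j=\big[T+2^{-j}T,\;T+2^{1-j}T\big].
$$

Let $\Lambda_j$ be the projection onto $\Theta$ of the lattice $\prod_k\sigma_k(\eta\varepsilon_j)\mathbb Z$. Every point of $\Theta$ is within $\rho_N$-distance $\eta\varepsilon_j$ of $\Lambda_j$. A ball of radius $3\varepsilon_j$ contains at most $(18\eta^{-2}+3)^p$ points of $\Lambda_j$.

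Start from $\vartheta_J=\theta_{\rm init}$. For $j=J,J-1,\dots,1$, which is the chronological order of the intervals $I_j$, set

$$
\vartheta_{j-1}=\arg\max\big\{\mathcal L_{I_j}(\theta):\ \theta\in\Lambda_j,\ \rho_N(\theta,\vartheta_j)\le2\varepsilon_j\big\},\tag{4}
$$

breaking ties lexicographically. Define $\theta_t=\vartheta_0$ for $t\in[2T,4T)$, and $\theta_t=\theta_{\rm init}$ for $0<t<2$.

The estimator reads the data once. It stores at most $(18\eta^{-2}+3)^p$ running integrals, two parameter vectors and two counters.

### 3.2 Main Results (Part I)

**Theorem 1 (Case II).** *Suppose Assumptions 1–3 hold. There is $\eta_0>0$ such that, for each $\eta\le\eta_0$ and $\theta_{\rm init}\in\Theta$, there are $N_0,t_0$ with the following property. For all $N\ge N_0$, $t\ge t_0$ and $q\ge2$,*

$$
\mathbb E\big[\rho_N(\theta_t,\theta_0)^q\big]\le C_q\,t^{-q/2}.
$$

*In particular, for each coordinate $k$,*

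$$
\mathbb E|\theta_{t,k}-\theta_{0,k}|^2\le C\min\Big\{\frac1{Nt},\;\frac1{t^{1/H_k}}\Big\}.
$$

**Theorem 2 (Cases I and II).** *Under Assumption 4, the conclusion of Theorem 1 holds in both cases. In particular, for $\eta\le\eta_0$, $N\ge N_0$ and $t\ge t_0$,*

$$
\mathbb E|\theta_t-\theta_0|^2\le\frac C{Nt}.
$$

The constants depend only on those in the assumptions, the moments of $\mu_0$, $\eta$, and an upper bound for $|\theta_{\rm init}-\theta_0|$. The results are therefore uniform over bounded sets of true parameters on which the assumptions hold uniformly.

### 3.3 Preliminary Estimates

In this subsection we work in Case II, under Assumptions 1–3. We use Burkholder's inequality in the form

$$
\Big\|\sum_jf_j\Big\|_q\le C_q\Big(\sum_j\|f_j\|_q^2\Big)^{1/2},\tag{5}
$$

valid for martingale differences with values in a Hilbert space.

For a configuration $\mathbf z=(z^1,\dots,z^N)$, put $V(\mathbf z)=N^{-1}\sum_iv(z^i)$. Let $V_s$ be the value of $V$ at the observed configuration at time $s$.

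**Lemma 1.** *We have $\sup_{s,N}\|V_s\|_q<\infty$. There is a constant $M$ such that, for all times $0\le s_1<\dots<s_n$ with gaps at least $1$,*

$$
\mathbb P\Big(\frac1n\sum_{k=1}^nV_{s_k}>\frac M2\Big)\le C_q(Nn)^{-q}.
$$

*Proof.* Let $U^l_s=N^{-1}\sum_i(1+|x^i_s|^2)^l$. Hölder's inequality gives $U^{l-1}U^1\le U^l$. Hence Itô's formula and $\beta_1>\beta_2$ give

$$
dU^l_s\le(C-cU^l_s)\,ds+d\mathcal M^l_s,\qquad d\langle\mathcal M^l\rangle_s\le CN^{-1}U^{2l}_s\,ds,
$$

with constants depending on $l$. Together with Jensen's inequality, this bounds all moments of every $U^l_s$, uniformly in $s$ and $N$.

Take $l=2m$. Variation of constants yields

$$
\sum_kV_{s_k}\le Cn+C|V_0-\mathbb EV_0|+\int_0^\infty f(u)\,d\mathcal M^{2m}_u,\qquad f(u)=\sum_ke^{-c(s_k-u)}\mathbf 1_{u\le s_k}.
$$

Since $f\le C$ and $\int f\le Cn$, the last two terms have $L^q$ norm at most $C_q(n/N)^{1/2}$. Markov's inequality concludes the proof. ∎

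The same computation shows that every mean-field flow satisfies $\sup_s\nu_s(v)\le\nu_0(v)+C$, and likewise for the other moments. We now fix $M$ as in Lemma 1, then $L$ as in (3a), and then a radius $R$ valid for both (3a) and (3b).

Let $\mathbb P_{\mathbf z}$ be the law on $[0,L+1]$ of the IPS started at $\mathbf z$. Let $(\nu_s)$ be the mean-field flow started at $N^{-1}\sum_i\delta_{z^i}$. Under a second law $\mathbb Q_{\mathbf z}$, let the particles be *independent*, with $x^i_0=z^i$ and drift $B(\theta_0,\cdot,\nu_s)$. Their marginals $\nu^i_s$ satisfy $N^{-1}\sum_i\nu^i_s=\nu_s$.

**Lemma 2.** *There is $\kappa>0$ such that, for all $N$, $\mathbf z$ and events $E$,*

$$
\exp\big(-C/\mathbb Q_{\mathbf z}(E)\big)\le\mathbb P_{\mathbf z}(E)\le C\,\mathbb Q_{\mathbf z}(E)^\kappa .
$$

*Consequently $\|Y\|_{L^q(\mathbb P_{\mathbf z})}\le C_q\|Y\|_{L^{(q+1)/\kappa}(\mathbb Q_{\mathbf z})}$ for every random variable $Y$.*

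*Proof.* The two drifts of particle $i$ differ by

$$
\zeta_i(s)=\frac1N\sum_j\Big[\phi_0(x^i_s,x^j_s)-\int\phi_0(x^i_s,y)\,\nu^j_s(dy)\Big].
$$

Under $\mathbb Q_{\mathbf z}$ and given $x^i$, the summands with $j\neq i$ are independent and centred. All summands are bounded if $\phi_0$ is bounded.

If $\phi_0$ is Lipschitz, the $j$th summand is bounded by $C\int|x^j_s-y|\,\nu^j_s(dy)$. Let $u_n(s)$ be the $2n$th moment of the distance between two independent copies of $x^j_s$. The one-sided Lipschitz condition gives $u_n'\le Cnu_n+Cn^2u_{n-1}$ and $u_n(0)=0$, so $u_n\le C^nn!$ on $[0,L+1]$.

In both cases the summands are uniformly sub-Gaussian. Therefore, for some $\lambda>0$ and all $i,s,N,\mathbf z$,

$$
\mathbb E_{\mathbb Q}\exp\big(\lambda N|\zeta_i(s)|^2\big)\le2 .
$$

Split $[0,L+1]$ into $n_0$ intervals of length at most $\lambda/6$. By Jensen's inequality, $\mathbb E_{\mathbb Q}\exp(6\int\sum_i|\zeta_i|^2ds)\le2$ on each of them. Novikov's criterion then applies on each interval. Cauchy–Schwarz shows that the Girsanov factor $Z_k$ of the $k$th interval satisfies $\|Z_k\|_{L^2(\mathbb Q)}\le2$.

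Let $Y\in[0,1]$ be measurable at the end of the $k$th interval. Let $Y'\in[0,1]$ be its $\mathbb P_{\mathbf z}$-conditional expectation given the past at the start of that interval. Then

$$
\mathbb E_{\mathbb P}Y'=\mathbb E_{\mathbb P}Y,\qquad \mathbb E_{\mathbb Q}Y'=\mathbb E_{\mathbb Q}[Z_kY]\le2(\mathbb E_{\mathbb Q}Y)^{1/2}.
$$

Iterating gives the upper bound with $\kappa=2^{-n_0}$. Integrating tail probabilities gives the bound on norms.

Finally, $\mathrm{KL}(\mathbb Q_{\mathbf z}\|\mathbb P_{\mathbf z})=\frac12\mathbb E_{\mathbb Q}\int\sum_i|\zeta_i|^2ds\le C$. The lower bound follows from the entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. ∎

For $\theta\in\Theta$, abbreviate $h=h_\theta$ and $\rho=\rho_N(\theta,\theta_0)$, so that $\rho^2\asymp N|\delta|^2+\omega^2$. Define

$$
\Psi_s=\sum_{i=1}^N|h(x^i_s,\mu^N_s)|^2,\qquad \mathcal D_I=\int_I\Psi_s\,ds,\qquad \mathcal D=\mathcal D_{[L,L+1]} .
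$$

The next lemma shows that one unit of time separates $\theta$ from $\theta_0$ by an amount of order $\rho^2$. The part $N|\delta|^2$ comes from the mean field, and the part $\omega^2$ from individual pairs of particles.

**Lemma 3.** *There are $c_1,C_1,N_0$ such that the following hold under $\mathbb P_{\mathbf z}$.*

1. *For all $N$ and $\mathbf z$, we have $\|\mathcal D\|_q\le C_qV(\mathbf z)\rho^2$ and $\|\Psi_L\|_q\le C_qV(\mathbf z)(1+\rho^2)$. This part does not use Assumption 3, and holds for any fixed $L\ge1$.*
2. *If $N\ge N_0$ and $V(\mathbf z)\le M$, then $\mathbb P_{\mathbf z}(\mathcal D\ge c_1\rho^2)\ge c_1$.*
3. *If $V(\mathbf z)\le M$ and $r\ge\rho$, then*
$$
\mathbb P_{\mathbf z}(\Psi_L>C_1r^2)\le C_q(r^2\wedge N)^{-q},\qquad \mathbb P_{\mathbf z}(\Psi_L<c_1\rho^2)\le C_q(\rho^2\wedge N)^{-q}.
$$

*Proof.* By Lemma 2 it suffices to prove each statement under $\mathbb Q_{\mathbf z}$. Put $a_i=1+|z^i|+\nu_0(|\cdot|^2)^{1/2}$. Assumption 1 and the Burkholder–Davis–Gundy inequality give

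$$
\Big\|\sup_{s\le L+1}(1+|x^i_s|)\Big\|_q\le C_qa_i,\qquad \frac1N\sum_ia_i^{4m}\le CV(\mathbf z).\tag{6}
$$

*Step 1: pair estimates.* We claim that, for $s\in[L,L+1]$ and $i\ne j$,

$$
|h(x,\nu^j_s)|\le C|\delta|\big((1+|x|)^m+a_j^m\big),\tag{7}
$$

$$
\Big\|\int_L^{L+1}|h(x^i_s,x^j_s)|^2ds\Big\|_q\le C_q\,\omega^2\,(a_i^{2m}+a_j^{2m}).\tag{8}
$$

Under (2a), both follow from (6).

Under (2b), the drift of $x^j$ is the sum of a uniformly Lipschitz part and a uniformly bounded part. Let $\psi$ be the flow of the Lipschitz part. The transition density of $x^j$ then satisfies

$$
p(s,x;s+u,y)\le Cu^{-d/2}\exp\big(-c|y-\psi_{s,s+u}(x)|^2/u\big),\qquad u\le L+1.\tag{9}
$$

Indeed, [MPZ21, Theorem 1.2(i)] gives a Gaussian bound, centred on the flow of the mollified drift, for every measurable drift $\beta$ with $|\beta(s,0)|\le A$ and $|\beta(s,x)-\beta(s,x')|\le A(1\vee|x-x'|)$. Its constants depend only on $A$, $d$ and the time horizon. We apply it to $x^j_{s+u}-\psi_{s,s+u}(x)$, for which $A$ is independent of $\mathbf z$ and $x$. The mollified flow started at the origin moves by $O(u)$, and this shift is absorbed into the constants.

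By Grönwall's inequality, $|\psi_{0,s}(z^j)|\le Ca_j$. Covering $\mathbb R^d$ by unit balls and using (9) with the first integral bound in (2b) gives (7).

For (8), condition on the path $x^i$ and cover $\mathbb R^d$ by balls of radius $\sqrt u$. The second integral bound in (2b) gives

$$
\mathbb E\big[g_\theta(x^i_{s+u},x^j_{s+u})^2\,\big|\,x^i,\ (x^j_{s'})_{s'\le s}\big]\le C\omega^2u^{-1/2},\qquad 0<u\le1 .
$$

This bound is integrable in $u$. Expand the $n$th power of $\int_L^{L+1}g_\theta(x^i_s,x^j_s)^2ds$ over ordered times and condition successively. Its $n$th moment is at most $n!(C\omega^2)^n$. Cauchy–Schwarz and (6) now give (8).

*Step 2: upper bounds.* Decompose $h(x^i_s,\mu^N_s)=h(x^i_s,\nu_s)+e_i(s)+\xi_i(s)$, where

$$
e_i=\frac1N\big[h(x^i,x^i)-h(x^i,\nu^i)\big],\qquad \xi_i=\frac1N\sum_{j\ne i}\big[h(x^i,x^j)-h(x^i,\nu^j)\big].
$$

Put $\Phi_s=\sum_i|h(x^i_s,\nu_s)|^2$ and $\Gamma_s=\sum_i|e_i(s)+\xi_i(s)|^2$. Then

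$$
\tfrac12\Phi_s-\Gamma_s\le\Psi_s\le2\Phi_s+2\Gamma_s.\tag{10}
$$

The terms of $\Phi_s$ are independent. With $V=V(\mathbf z)$, the bounds (5)–(7) give

$$
\|\Phi_s\|_q\le C_qN|\delta|^2V,\qquad \|\Phi_s-\mathbb E\Phi_s\|_q\le C_q\sqrt N|\delta|^2V.\tag{11}
$$

By (7) and the bound on $g_\theta(x,x)$, we also have $\|\sum_i|e_i|^2\|_q\le C_q|\delta|^2V/N$.

Given $x^i$, the summands of $\xi_i$ are independent and centred. We apply (5) twice. The first application is in $\mathbb R^d$ and uses $g_\theta\le C(1+|\delta|)$. The second is in $L^2([L,L+1];\mathbb R^d)$ and uses (8). Summing over $i$ gives

$$
\|\Gamma_s\|_q\le C_q(1+|\delta|^2)V,\qquad \Big\|\int_L^{L+1}\Gamma_s\,ds\Big\|_q\le C_q\,\omega^2V.\tag{12}
$$

Part 1 follows from (10)–(12).

*Step 3: lower bounds.* Suppose $V\le M$. At least $N/2$ of the starting points satisfy $|z^i|^2\le2M$, and the drift is bounded on each fixed ball.

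For a bounded measurable drift, the density of the diffusion killed outside a ball is bounded below on smaller concentric balls and on compact subintervals of $(0,\infty)$. The lower bound depends only on $d$, the radii, the times and the bound on the drift [Aro68]. Hence, for these particles, $\nu^i_s$ has density at least $c$ on $\{|x|\le R\}$ for $s\in[L,L+1]$. By (3a),

$$
\mathbb E\Phi_s=N\int|h(x,\nu_s)|^2\nu_s(dx)\ge cN|\delta|^2.\tag{13}
$$

By (3b) and (7), for $N\ge4$,

$$
\mathbb E\sum_i|\xi_i|^2=\frac1{N^2}\sum_{i\ne j}\Big(\mathbb E|h(x^i_s,x^j_s)|^2-\mathbb E|h(x^i_s,\nu^j_s)|^2\Big)\ge c\,\omega^2-C|\delta|^2 .
$$

Since $\mathbb E[\xi_i\mid x^i]=0$, it follows for $N\ge N_0$ that

$$
\mathbb E\Psi_s\ge\tfrac12\mathbb E\Phi_s-\mathbb E\sum_i|e_i|^2+\mathbb E\sum_i|\xi_i|^2\ge c\rho^2 .
$$

Together with $\|\mathcal D\|_2\le C\rho^2$, the Paley–Zygmund inequality gives part 2.

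For part 3 we may assume $r>1$ in the first bound, and $r=\rho>1$ in the second. By (11) and (12),

$$
\mathbb E\Phi_L\le Cr^2,\qquad \|\Phi_L-\mathbb E\Phi_L\|_q+\|\Gamma_L\|_q\le C_q\,r^2(r^2\wedge N)^{-1/2}.
$$

If $\rho>1$, then $\rho=\sqrt N\max_k|\delta_k|$, so (13) gives $\mathbb E\Phi_L\ge c\rho^2$. Both bounds now follow from (10) and Markov's inequality. ∎

### 3.4 Proof of Theorem 1

Write $\Delta_I(\theta)=\mathcal L_I(\theta)-\mathcal L_I(\theta_0)$. The following estimate must hold on intervals of every length, because the early stages of (4) may be very short.

**Proposition 4.** *In Case II, under Assumptions 1–3, there are $c_*,C_*,T_0,N_0$ with the following property. For $N\ge N_0$, $I=[s_0,s_0+\tau]$ with $s_0\ge T_0$, $\theta\in\Theta$ and $r\ge\rho$,*

$$
\mathbb P\big(\Delta_I(\theta)\le-C_*\tau r^2\big)\le C_q\big(\tau(r^2\wedge N)\big)^{-q},\tag{14}
$$

$$
\mathbb P\big(\Delta_I(\theta)\ge-c_*\tau\rho^2\big)\le C_q\big(\tau(\rho^2\wedge N)\big)^{-q}.\tag{15}
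$$

*Proof.* Take $T_0=L$ and put $u=\tau(r^2\wedge N)$, with $r=\rho$ when proving (15). We may assume $u\ge4$. We first show that

$$
\mathbb P(\mathcal D_I>C\tau r^2)\le C_qu^{-q},\qquad \mathbb P(\mathcal D_I<c\tau\rho^2)\le C_qu^{-q}.\tag{16}
$$

At least one of $\tau$ and $r^2\wedge N$ is at least $\sqrt u$, and we treat these two cases separately.

*Suppose $\tau\ge\sqrt u$.* Put $\mathcal D_k=\mathcal D_{[s_0+k,s_0+k+1]}$, $\chi_k=\mathbf 1\{\mathcal D_k\ge c_1\rho^2\}$ and $\mathcal G_k=\mathcal F_{s_0+k-L}$, where $(\mathcal F_s)$ is the filtration of the data. The Markov property and Lemmas 1 and 3 give $\|\mathcal D_k\|_q\le C_qr^2$, together with

$$
\mathbb E[\mathcal D_k\mid\mathcal G_k]\le CV_{s_0+k-L}\,r^2,\qquad \mathbb E[\chi_k\mid\mathcal G_k]\ge c_1\mathbf 1\{V_{s_0+k-L}\le M\}.
$$

Let $F_k$ be either $\mathcal D_k/r^2$ or $\chi_k$. Sorting $k$ modulo $L+1$ splits $\sum_{k<n}(F_k-\mathbb E[F_k\mid\mathcal G_k])$ into $L+1$ martingales. By (5), its $L^q$ norm is at most $C_q\sqrt n$.

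By Lemma 1, outside an event of probability $C_qn^{-q}$ the variables $V_{s_0+k-L}$, $k<n$, have average at most $M/2$. At least half of them are then at most $M$. So, outside an event of probability $C_qn^{-q}$,

$$
\sum_{k<n}\mathcal D_k\le Cnr^2,\qquad \sum_{k<n}\chi_k\ge\frac{c_1n}4 .
$$

Taking $n=\lceil\tau\rceil$ in the first bound and $n=\lfloor\tau\rfloor$ in the second proves (16).

*Suppose $r^2\wedge N\ge\sqrt u$.* For $s\in I$, condition on $\mathcal F_{s-L}$ and apply Lemma 3 and Lemma 1 with $n=1$. This gives

$$
\|\Psi_s\|_2\le Cr^2,\qquad \mathbb P(\Psi_s>C_1r^2)\le C_qu^{-q},\qquad \mathbb P(\Psi_s<c_1\rho^2)\le C_qu^{-q}.
$$

Apply Markov's inequality to $\int_I(\Psi_s-C_1r^2)_+\,ds$ and to the time in $I$ during which $\Psi_s<c_1\rho^2$. We obtain

$$
\mathbb P(\mathcal D_I>2C_1\tau r^2)\le\sup_{s\in I}\frac{\|\Psi_s\|_2\,\mathbb P(\Psi_s>C_1r^2)^{1/2}}{C_1r^2},
$$

$$
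\mathbb P\big(\mathcal D_I<\tfrac12c_1\tau\rho^2\big)\le2\sup_{s\in I}\mathbb P(\Psi_s<c_1\rho^2).
$$

This proves (16) in the second case.

Finally, $\Delta_I=\mathcal M_I-\frac12\mathcal D_I$, where $\mathcal M_I$ is a stochastic integral with quadratic variation $\mathcal D_I$. The exponential supermartingales of $-\mathcal M$ and $\mathcal M/2$ give, for $y>0$,

$$
\mathbb P(\Delta_I\le-2y,\ \mathcal D_I\le y)\le e^{-y},\qquad \mathbb P(\Delta_I\ge-y/8,\ \mathcal D_I\ge y)\le e^{-y/16}.
$$

Take $y=C\tau r^2$ in the first inequality and $y=c\tau\rho^2$ in the second, and use (16). ∎

*Proof of Theorem 1.* Choose $\eta_0<\frac12$ with $C_*\eta_0^2\le c_*/4$. Enlarge $N_0$ so that $N_0\ge(1+|\theta_{\rm init}-\theta_0|)^4$. Then $\rho_N(\theta_{\rm init},\theta_0)\le N^{3/4}\le\varepsilon_J$.

Let $T\ge T_0$ and $\tau_j=|I_j|=2^{-j}T$. Since $2^j\le2(NT)^{3/4}$, we have

$$
\tau_j\varepsilon_j^2=2^j,\qquad N\tau_j\ge2^{(j-4)/3}.\tag{17}
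$$

Fix a deterministic $\theta^*_j\in\Lambda_j$ with $\rho_N(\theta^*_j,\theta_0)\le\eta\varepsilon_j$. Let $E_j$ be the event that

$$
\Delta_{I_j}(\theta^*_j)>-\tfrac14c_*\tau_j\varepsilon_j^2>\Delta_{I_j}(\theta)\quad\text{for all }\theta\in\Lambda_j\text{ with }\tfrac12\varepsilon_j<\rho_N(\theta,\theta_0)\le3\varepsilon_j .
$$

This event involves a deterministic set of parameters of bounded cardinality. Apply (14) to $\theta_j^*$ with $r=\eta\varepsilon_j$, and (15) to the other parameters. By (17), and since $q$ is arbitrary, $\mathbb P(E_j^c)\le C_q2^{-j(q+1)}$.

Suppose that $\rho_N(\vartheta_j,\theta_0)\le\varepsilon_j$. Then $\theta^*_j$ is a candidate in (4), and every candidate is within $3\varepsilon_j$ of $\theta_0$. On $E_j$ it follows that $\rho_N(\vartheta_{j-1},\theta_0)\le\varepsilon_j/2=\varepsilon_{j-1}$.

Hence, if every $E_j$ occurs, $\rho_N(\vartheta_0,\theta_0)\le\varepsilon_0$. Otherwise let $j$ be the largest index for which $E_j$ fails. Stage $i$ moves the estimate by at most $2\varepsilon_i$, so

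$$
\rho_N(\vartheta_0,\theta_0)\le\varepsilon_j+2\sum_{i\le j}\varepsilon_i\le5\varepsilon_j .
$$

Therefore

$$
\mathbb E\big[\rho_N(\vartheta_0,\theta_0)^q\big]\le\varepsilon_0^q+\sum_{j=1}^J(5\varepsilon_j)^q\,\mathbb P(E_j^c)\le C_qT^{-q/2}.
$$

As $t/4<T\le t/2$, the first claim holds with $t_0=4T_0$. The second follows from

$$
|\theta_{t,k}-\theta_{0,k}|\le\big(1+t\rho_N(\theta_t,\theta_0)^2\big)\,\sigma_k(t^{-1/2}).\qquad∎
$$

This argument uses the data only through (14) and (15).

### 3.5 Proof of Theorem 2

**Case II.** We check Assumptions 1–3. By (4a),

$$
\langle x,K(\theta_0,x,y)\rangle\le C|x|-(\lambda_1-\tfrac32\lambda_2)|x|^2+\tfrac12\lambda_2|y|^2 .
$$

Together with (4b), this gives Assumption 1 and (2a). Condition (3b) is automatic.

It remains to prove (3a). Synchronous coupling gives the Wasserstein contraction

$$
\mathbb W_2(\nu_s,\pi)\le e^{-(\lambda_1-2\lambda_2)s}\,\mathbb W_2(\nu_0,\pi).\tag{18}
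$$

We have $|h(x,\pi)|\le C|\delta|(1+|x|)^m$, and $\pi$ has moments of all orders. So (4c) provides a point $x_\theta$, in a fixed ball, with $|h(x_\theta,\pi)|\ge c|\delta|$. By (4b), this inequality persists, with a smaller $c$, on a ball of fixed radius about $x_\theta$.

On that ball, (4b) and the moment bounds give $|h(x,\nu_s)-h(x,\pi)|\le C|\delta|\,\mathbb W_2(\nu_s,\pi)$ whenever $\nu_0(v)\le M$. By (18), condition (3a) holds for $L$ large, and Theorem 1 applies.

**Case I.** It suffices to prove (14) and (15). For a triple $X=(x^i,x^j,x^k)$, write $h^{ij}=h(x^i,x^j)$ and $K^{ij}=K(\theta_0,x^i,x^j)$. Its contribution to $\Delta_I(\theta)$ is

$$
\int_I\langle h^{ij}_s,dw^i_s\rangle+\int_If_s(X_s)\,ds,
$$

where

$$
f_s=\langle h^{ij},B(\theta_0,x^i,\mu_s)\rangle-\tfrac12\big(\langle h^{ij},K^{ik}\rangle+\langle K^{ij},h^{ik}\rangle+\langle h^{ij},h^{ik}\rangle\big).
$$

Conditioning on $x^i$ gives $\mathbb Ef_s(X_s)=-\frac12\int|h(x,\mu_s)|^2\mu_s(dx)$. By (4b), this differs from $\underline{\tilde{\mathcal L}}(\theta)$ by at most $C|\delta|^2\mathbb W_2(\mu_s,\pi)$. For $T_0$ large and $N\ge3$, (4c) and (18) therefore give

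$$
-C\tau\rho^2\le\mathbb E\Delta_I(\theta)\le-c\tau\rho^2.\tag{19}
$$

Put $F=|\delta|+|\delta|^2$. The functions $f_s/F$ and their local Lipschitz constants grow polynomially, uniformly in $s$ and $\theta$. Two synchronously coupled solutions with drift $B(\theta_0,\cdot,\mu_s)$ approach each other at rate $\lambda_1-\lambda_2$. Compare $X$ with a solution restarted at time $u\le s$ from an independent copy of $X_u$. This gives

$$
\big\|\mathbb E[f_s(X_s)\mid\mathcal F_u]-\mathbb Ef_s(X_s)\big\|_q\le C_qFe^{-c(s-u)}.
$$

We deduce that $\|\int_I(f_s-\mathbb Ef_s)\,ds\|_q\le C_qF\sqrt\tau$. For $\tau\le1$ this follows from Minkowski's inequality. For $\tau>1$, let $Y_l$ be the centred integral over $I\cap[s_0+l,s_0+l+1]$. With $\mathcal F_u$ trivial for $u<0$, write

$$
Y_l=\sum_{n\ge0}\big(\mathbb E[Y_l\mid\mathcal F_{s_0+l+1-n}]-\mathbb E[Y_l\mid\mathcal F_{s_0+l-n}]\big).
$$

For fixed $n$, these terms are martingale differences in $l$, with norms at most $C_qFe^{-cn}$. Apply (5) and sum over $n$.

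The stochastic integral has norm at most $C_q|\delta|\sqrt\tau$. The triples are independent, so (5) gives

$$
\|\Delta_I-\mathbb E\Delta_I\|_q\le C_q\sqrt{N\tau}\,F\le C_q\,\tau r^2\big(\tau(r^2\wedge N)\big)^{-1/2}.
$$

Together with (19) and Markov's inequality, this proves (14) and (15). ∎

### 3.6 Main Results (Part II)

**Theorem 3 (lower bounds).** *Let $\theta_0$ be an interior point of $\Theta$, and suppose one of the following.*

- ***Case I.*** *Assumption 4 holds, and (4a) holds at every $\theta\in\Theta$ with the same constants.*
- ***Case II.*** *Assumptions 1 and 2 hold, and (2) is non-explosive at every $\theta\in\Theta$. Under (2b), assume also that $\mu_0$ has a density bounded by $Ce^{-c|x|^2}$.*

*Then, for all $N\ge2$, $t\ge1$ and $k$, every estimator $\hat\theta$ based on the data in $[0,t]$ satisfies*

$$
\sup_{\theta:\ \rho_N(\theta,\theta_0)\le t^{-1/2}}\mathbb E_\theta|\hat\theta_k-\theta_k|^2\ge c\min\Big\{\frac1{Nt},\;\frac1{t^{1/H_k}}\Big\}.
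$$

*Proof.* Let $\theta$ differ from $\theta_0$ only in coordinate $k$, by $\delta_k=c_0\sigma_k(t^{-1/2})$. Here $c_0\le1$ is a constant small enough that $\theta\in\Theta$. Then $\rho\le t^{-1/2}$.

Let $\mathrm{KL}$ be the relative entropy of the law of the data at $\theta_0$ with respect to its law at $\theta$. By the two-point bound [Tsy09, Theorem 2.2(iii)], the larger of the two risks is at least $\delta_k^2e^{-\mathrm{KL}}/16$. It therefore suffices to show that $\mathrm{KL}\le Ct\rho^2$.

In Case I, let $\mu^\theta_s$ be the marginal law of (1) at $\theta$. Couple the solutions at $\theta$ and $\theta_0$ synchronously. Their mean square distance $u$ satisfies $u'\le-2(\lambda_1-2\lambda_2)u+C|\delta|\sqrt u$, so $\mathbb W_2(\mu^\theta_s,\mu_s)\le C|\delta|$. Hence

$$
\mathrm{KL}=\frac N2\int_0^t\mathbb E|B(\theta,x_s,\mu^\theta_s)-B(\theta_0,x_s,\mu_s)|^2ds\le CNt|\delta|^2 .
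$$

In Case II, Girsanov's theorem gives $\mathrm{KL}=\frac12\mathbb E\mathcal D_{[0,t]}$. Under (2a) we have $\Psi_s\le CN|\delta|^2V_s$, and Lemma 1 concludes the proof.

Under (2b), Lemma 1 and part 1 of Lemma 3 with $L=1$ give $\mathbb E\mathcal D_{[n,n+1]}\le C\rho^2$ for all $n\ge1$. It remains to treat $[0,1]$. There we replace $\mathbb Q_{\mathbf z}$ by the law of $N$ independent solutions of (1) started from $\mu_0$, so that $\nu^j_s=\mu_s$.

The flow $\psi_{0,s}$ in (9) is bi-Lipschitz, uniformly for $s\le1$. Hence (9) and the hypothesis on $\mu_0$ show that $\mu_s$ has a density bounded by $Ce^{-c|x|^2}$ for all $s\le1$. This supplies the sub-Gaussian bound in Lemma 2, and gives (6) and (7) on $[0,1]$ with $a_i=1$. The proofs of (8), (11) and (12) are unchanged. Thus $\mathbb E\mathcal D_{[0,1]}\le C\rho^2$. ∎

## 4. Stochastic Opinion Dynamics

Consider the IPS

$$
dx^i_t=b(x^i_t)\,dt-\frac1N\sum_{j=1}^N\varphi_\theta(|x^i_t-x^j_t|)\,(x^i_t-x^j_t)\,dt+dw^i_t,\qquad \varphi_\theta(r)=\sum_{l=1}^n\theta_{1,l}\,\mathbf 1_{r\le\theta_{2,l}} .
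$$

This is the multi-range model of [SKPP], with a confining drift $b$ added. We assume that $b$ is known and Lipschitz, and that $\langle x,b(x)\rangle\le C-c|x|^2$.

Each strength $\theta_{1,l}$ lies in a compact interval not containing $0$. The ranges $\theta_{2,l}$ lie in pairwise disjoint compact subintervals of $(0,\infty)$. The interaction need not be weak, and $b$ need not come from a convex potential. We take $H=1$ for the strengths and $H=\frac12$ for the ranges.

**Theorem 4.** *For this model there are $\eta_0,N_0,t_0$ such that the following holds for $\eta\le\eta_0$, $N\ge N_0$ and $t\ge t_0$. The estimator (4), denoted here by $\hat\theta$, satisfies*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta_{1,l}-\theta_{1,l}|^2\le\frac C{Nt},\qquad \sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta_{2,l}-\theta_{2,l}|^2\le C\min\Big\{\frac1{Nt},\frac1{t^2}\Big\}.
$$

*If $\mu_0$ has a density bounded by $Ce^{-c|x|^2}$, both bounds have the order of the minimax risk over all estimators.*

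*Proof.* We verify Assumptions 1–3 with $m=n$, uniformly in $\theta_0\in\Theta$. Theorems 1 and 3 then apply. Assumption 1 holds because the interaction is bounded.

*Condition (2b).* Let $S_l\subset\mathbb R^d$ be the shell between the spheres whose radii are the $l$th ranges of $\theta$ and $\theta_0$. Take

$$
g_\theta(x,y)=C\sum_l\big(|\delta_{1,l}|+\mathbf 1_{S_l}(x-y)\big).
$$

A sphere meets a ball of radius $r$ in a set of surface measure at most $Cr^{d-1}$. So $S_l$ meets such a ball in volume at most $C|\delta_{2,l}|r^{d-1}$. Since also $0\notin S_l$, condition (2b) holds.

*Condition (3b).* If $x-y$ lies in the interior of $S_l$, then $|h(x,y)|\ge c-C|\delta|$. Moreover $S_l$ has volume at least $c|\delta_{2,l}|$. This proves (3b) for small $|\delta|$. For $|\delta|$ bounded below, we have $|\delta|^2\ge c\,\omega^2$.

*Condition (3a).* We prove the inequality for every law $\nu$ with $\nu(v)\le M'$, where $M'$ is arbitrary. This suffices because $\sup_s\nu_s(v)\le\nu_0(v)+C$.

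Write $h(x,y)=f(|x-y|)(x-y)$ with $f=\varphi_{\theta_0}-\varphi_\theta$. For $1\le k\le2n$,

$$
A_k:=\int_{\mathbb R^d}|z|^{2k}f(|z|)\,dz=c_{d,k}\big(G_k(\theta_0)-G_k(\theta)\big),\qquad G_k(\theta)=\sum_l\theta_{1,l}\,\theta_{2,l}^{\,d+2k},
$$

with $c_{d,k}>0$. The numbers $G_k(\theta)$ are the moments of orders $0,\dots,2n-1$ of a signed measure. This measure has non-zero masses $\theta_{1,l}\theta_{2,l}^{d+2}$ at the $n$ distinct points $\theta_{2,l}^2$.

By Lagrange interpolation, $G$ is injective on $\Theta$. By Hermite interpolation, its differential is injective. Compactness of $\Theta$ therefore gives $\max_k|A_k|\ge c|\delta|$.

Now substitute $x=y+z$ and average over the direction of $z$. For some constants $c_{k,j}$,

$$
A'_k:=\int|x|^{2k-2}\langle x,h(x,\nu)\rangle\,dx=A_k+\sum_{1\le j<k}c_{k,j}\,\nu\big(|\cdot|^{2(k-j)}\big)A_j .
$$

This system is triangular, with unit diagonal and bounded coefficients. Hence $\max_k|A'_k|\ge c|\delta|$.

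The function $f$ has support in a fixed bounded set, and $\int|f(|z|)|\,dz\le C|\delta|$. So the region $|x|>R$ contributes at most $C\nu(v)|\delta|/R$ to $A'_k$. For $R$ large, Cauchy–Schwarz on $\{|x|\le R\}$ gives $\int_{|x|\le R}|h(x,\nu)|^2dx\ge c|\delta|^2$. ∎

For $t\le N$, the range is estimated at the rate of a smooth parameter. For $t\ge N$, the minimax risk is of order $t^{-2}$ and does not depend on $N$. In this second regime the information comes from individual pairs crossing the edge of the interaction range, rather than from the mean field.

## 5. Conclusions

Under the identifiability and regularity conditions above, neither concavity nor differentiability is needed for rate-optimal online estimation with bounded memory. In the contractive setting, the bound (3) can be replaced by the optimal $C/(Nt)$ in both observation models. For discontinuous interactions in the IPS, the rate can be faster still.

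Several restrictions remain. The number of running integrals is exponential in $p$. The exponents $H_k$ must be known, and the threshold $\eta_0$ depends on the model. Discontinuous kernels are treated only in Case II. We also do not identify sharp constants, or the limit law of the range estimator at the transition $t\asymp N$.
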